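# Lower Bounds on the Number of Inputs for Stabilizing 1D Linear Hyperbolic Balance Laws with Rationally Independent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inputs are needed to stabilize a linear hyperbolic system with $n$ rightward and $m$ leftward components, when the actuators may be designed for the plant. By a theorem of Braun, Auriol and Brivadis and a genericity argument, one input suffices for almost every boundary coupling whose principal part is exponentially stable. We show that this fails on a large scale without that hypothesis, for constant speeds with rationally independent transit times. On an open set of boundary couplings, no boundary or in-domain actuation with fewer than $\min\{n,m,\lceil (n+m-1)/4\rceil\}$ inputs stabilizes the system. Yet almost all these plants pass the Fattorini–Hautus test with one input. If each input enters at most one boundary condition, the number of inputs needed to handle almost every plant is exactly $\min\{n,m,\lceil (n+m-1)/3\rceil\}$. For even $n=m$, the obstruction can begin arbitrarily close to the decay rate of the principal part. The lower bounds follow from explicit polynomial constructions and the Borsuk–Ulam theorem.

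## I. Introduction

First-order hyperbolic balance laws describe waves in canals, pipelines, roads and transmission lines [3]. Consider a system with $n$ rightward and $m$ leftward components, which we call *channels*. If all incoming channels at one end are actuated, the system can be stabilized in finite time [4], and its controllability theory is well developed [5]. In a large network one would like to use far fewer actuators.

Braun, Auriol and Brivadis [1] recently treated general boundary and in-domain actuation under two hypotheses. The first is exponential stability of the *principal part*, meaning the uncontrolled system without in-domain coupling. The second is the Fattorini–Hautus test. A central step of their design is a stable rank reduction, which eliminates all inputs but one. The test is generically passed with one input (Proposition 4.1 below), so one actuator suffices for almost every plant with a stable principal part.

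That design leaves the principal part unchanged. We ask whether a better controller, or a better choice of a few actuators, could overcome an unstable or slowly decaying principal part. For rationally independent transit times, we prove the following.

- About a quarter of the number of channels is a lower bound on the number of inputs, up to the cap $\min\{n,m\}$ given by full actuation. It holds on an open set of plants, for all actuators of the class in [1] and all control laws.
- For inputs that each enter at most one boundary condition, the exact threshold is about a third, with the same cap.
- For even $n=m$, there are open sets of plants on which the required number of inputs jumps from at most one (almost everywhere) to at least $m/2$. The jump occurs within an arbitrarily short interval of decay rates.

An unstable eigenvalue of high geometric multiplicity obviously requires many inputs, but such eigenvalues split under perturbation. Our main observation is that the obstruction can survive the splitting. For suitable plants, the whole eigenspace deforms into a family of high-frequency limits of eigenfunctions. The Borsuk–Ulam theorem then finds a member of this family that the actuators do not see.

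The closest earlier works concern a given actuator configuration. Frequency-domain controllability criteria involving the closure of the range of the characteristic matrix are proved in [6], [7]. They build on the classical use of Kronecker's theorem for difference equations [8, Ch. 9]. Our Section IV adapts this idea, together with the corona method of [2], [7] and the fact that couplings between distinct speeds vanish at high frequency [11]. For networks with Kirchhoff junctions, high-frequency limits of eigenfunctions are described in [10], and quasimodes yield geometric obstructions to control in [9]. We know of no earlier lower bound that grows with the number of channels, holds on an open set of couplings, and is uniform over the actuators.

Our transversality condition is modeled on the differential criterion for phase retrieval [14]. The example of Section V-C uses Jaming's four orthonormal bases [12], in the form given in [13].

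Section II formulates the problem and Section III states the results. Section IV reduces them to finite-dimensional questions. Sections V and VI prove the lower and upper bounds. Section VII gives applications to rank reduction and to networks. The proofs for Section IV are in the appendices.

**Notation.** We write $\mathbb C_\omega=\{s:\operatorname{Re}s>-\omega\}$. The space $L^2_\omega$ consists of the functions $f$ on $(0,\infty)$ with $e^{\omega t}f\in L^2$, and $\widehat f$ is the Laplace transform. The space of complex polynomials of degree at most $k$ is $\mathcal P_k$. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

### A. System considered

As in [1], we consider, for $t>0$ and $x\in[0,1]$,

$$
\begin{cases}
\partial_t w+\Lambda\,\partial_x w=\Sigma(x)w+h(x)U(t),\\
w^+(t,0)=Qw^-(t,0)+B_0U(t),\\
w^-(t,1)=Rw^+(t,1)+B_1U(t).
\end{cases}\tag{1}
$$

Here $w^+\in\mathbb R^n$, $w^-\in\mathbb R^m$ with $n,m\ge1$, and $U\in\mathbb R^d$. The matrix $\Lambda=\operatorname{diag}(\Lambda^+,-\Lambda^-)$ is constant and diagonal, with $\Lambda^\pm>0$ and distinct entries $\Lambda_j$. The functions $\Sigma$ and $h$ are continuous, and $\Sigma$ has zero diagonal, which is the usual normalization. All coefficients are real. Set

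$$
N=n+m,\quad \tau_j=\frac1{|\Lambda_j|},\quad T=\operatorname{diag}(\tau_j),\quad
K=\begin{pmatrix}0&Q\\R&0\end{pmatrix},\quad B=\begin{pmatrix}B_0\\B_1\end{pmatrix}.
$$

The state space is $\mathcal X=L^2((0,1),\mathbb R^N)$. For $z\in H^1((0,1),\mathbb C^N)$, put

$$
z^{\rm in}=(\Lambda^+z^+(0),\Lambda^-z^-(1)),\qquad z^{\rm out}=(\Lambda^+z^+(1),\Lambda^-z^-(0)).
$$

The adjoint state and control operators are

$$
\mathcal A^*z=\Lambda z'+\Sigma^\top z,\quad D(\mathcal A^*)=\{z\in H^1: z^{\rm out}=K^\top z^{\rm in}\},\quad
\mathcal B^*z=B^\top z^{\rm in}+\int_0^1h^\top z\,dx.
$$

For $w_0\in\mathcal X$ and $U\in L^2_{\rm loc}$, the solution $w\in C([0,\infty),\mathcal X)$ satisfies

$$
\tfrac{d}{dt}\langle w,z\rangle=\langle w,\mathcal A^*z\rangle+U^\top\mathcal B^*z,\qquad z\in D(\mathcal A^*),\tag{2}
$$

where $\langle w,z\rangle=\int_0^1w^\top z\,dx$. The Fattorini–Hautus test is

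$$
\ker(s-\mathcal A^*)\cap\ker\mathcal B^*=\{0\}.\tag{3}
$$

### B. Stabilization Objective

**Definition 2.1.** Let $\omega\ge0$. System (1) is *$\omega$-stabilizable* if, for every $w_0\in\mathcal X$, some $U\in L^2_\omega$ gives $w\in L^2_\omega((0,\infty),\mathcal X)$. It is *stabilizable* if this holds with $\omega=0$.

Any static or dynamic feedback under which $w$ and $U$ decay at a rate greater than $\omega$ provides such controls. Conversely, linear-quadratic optimal control turns $\omega$-stabilizability into a possibly unbounded state feedback with decay rate greater than $\omega$ [15].

The inputs are called *dedicated* if each column of $B$ has at most one nonzero entry. No restriction is placed on $h$.

**Definition 2.2.** Fix $\Lambda$ and $\Sigma$. Let $d^*$ be the least $d$ such that, for almost every $(Q,R)$, some pair $(B,h)$ with $d$ inputs makes (1) stabilizable. Define $d^*_{\rm ded}$ in the same way with dedicated inputs.

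### C. Assumption

**Assumption 2.1.** The transit times $\tau_1,\dots,\tau_N$ are linearly independent over $\mathbb Q$.

This holds for almost every choice of speeds. It is used only for the lower bounds.

## III. Main Results

**Theorem 3.1.** Under Assumption 2.1, for every $\Sigma$,

$$
\min\Big\{n,m,\Big\lceil\frac{N-1}4\Big\rceil\Big\}\ \le\ d^*\ \le\ d^*_{\rm ded}\ =\ \min\Big\{n,m,\Big\lceil\frac{N-1}3\Big\rceil\Big\}.
$$

In particular, $d^*=\min\{n,m\}$ whenever $\max\{n,m\}\ge3\min\{n,m\}-2$.

Theorem 3.1 follows from the next two statements.

**Theorem 3.2 (Lower bounds).** Suppose Assumption 2.1 holds, and fix one of the following classes of matrices $B$.

- **(a)** The range of $B$ lies in the span of $d_1$ coordinate vectors and $d_2$ arbitrary vectors. Here $d_1,d_2\ge0$ are fixed integers with
$$d_1+d_2<\min\{n,m\},\qquad 3d_1+4d_2\le N-2.$$
- **(b)** $B_0=0$ and $\operatorname{rank}B_1<m$, where $n\ge2m$.

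There is a nonempty open set of pairs $(Q,R)$ for which (1) is not stabilizable, for any $\Sigma$, any $d$, any $h$ and any $B$ in the class.

**Theorem 3.3 (Upper bound).** Fix $\Lambda$. Let the columns of $B$ be the coordinate vectors indexed by a set $J$ of $d$ channels. Suppose that $J$ contains all channels of one direction, or that

$$
3d\ge N-1\quad\text{and}\quad 2d\ge\max\{n,m\}.\tag{4}
$$

Then almost every $(Q,R)$ has the following property. For all $\Sigma$, $h$ and $\omega'>\omega\ge0$, if (3) holds on $\mathbb C_{\omega'}$, then (1) is $\omega$-stabilizable. Moreover, (3) holds on all of $\mathbb C$ when $\Sigma=0$ and $h=0$.

For control from the right end, these theorems nearly locate the threshold for underactuation. If $n\le2m-2$, then $d=m-1$ satisfies (4). If $n\ge2m$ and Assumption 2.1 holds, an open set of plants needs all $m$ inputs.

The last result shows that the obstruction occurs at the edge of the range covered by [1].

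**Theorem 3.4 (Decay rate).** Suppose Assumption 2.1 holds and $n=m$ is even. For every $\omega_0\in\mathbb R$ and $\varepsilon>0$, there is a nonempty open set $\mathcal O$ of pairs $(Q,R)$ with these properties.

1. For $(Q,R)\in\mathcal O$, the principal part satisfies $\|w(t)\|\le Ce^{-(\omega_0-\varepsilon)t}\|w_0\|$.
2. For every $\Sigma$ and almost every $(Q,R)\in\mathcal O$, one boundary input makes (1) $\omega$-stabilizable for all $0\le\omega\le\omega_0-\varepsilon$.
3. If $(Q,R)\in\mathcal O$ and $\operatorname{rank}B<m/2$, then (1) is not $\omega$-stabilizable for any $\omega\ge\max\{0,\omega_0+\varepsilon\}$, whatever $\Sigma$ and $h$ are.

For $\omega_0>\varepsilon$, these plants have a stable principal part. With fewer than $m/2$ inputs, no controller improves the rate in item 1 by more than $2\varepsilon$. For $\omega_0=-\varepsilon$, the principal part grows at most like $e^{2\varepsilon t}$, and stabilization already takes $m/2$ inputs.

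The proofs have three steps.

1. We relate stabilizability to the absence of high-frequency *limit modes* hidden from the actuators.
2. We construct plants whose limit modes include a large sphere that persists under perturbation.
3. We count the dimension of the set of plants with a limit mode vanishing on given channels.

**Remark 3.1.** In [1], stability of the principal part is motivated by robustness to small delays. Our lower bounds hold even when no robustness is required. Theorem 3.3 makes no claim of delay robustness.

## IV. High-Frequency Reformulation

**Definition 4.1.** A *limit mode* of $K$ is a pair $(\sigma,\eta)\in\mathbb R\times(\mathbb C^N\setminus\{0\})$ such that

$$
K^\top\eta=\operatorname{diag}(e^{\sigma\tau_j+i\theta_j})\,\eta\quad\text{for some }\theta\in\mathbb R^N.\tag{5}
$$

It is *hidden from* $B$ if $B^\top\eta=0$.

For $c\in\mathbb R$, the substitution

$$
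K^\top\longmapsto e^{cT}K^\top\tag{6}
$$

is a linear automorphism of the space of pairs $(Q,R)$. It changes each limit mode $(\sigma,\eta)$ into $(\sigma+c,\eta)$.

The first lemma allows a filter in front of the input, for use in Section VII.

**Lemma 4.1.** Suppose Assumption 2.1 holds. Let $M$ be a constant real matrix with $d$ rows. Let $\kappa$ be an integrable, compactly supported matrix kernel on $[0,\infty)$ with $d$ rows. Suppose that a limit mode with $\sigma>-\omega$ is hidden from $BM$. Then there is $w_0\in\mathcal X$ for which no control

$$
U=MU'+\kappa*U'',\qquad U',U''\in L^2_\omega,
$$

gives $w\in L^2_\omega$. In particular, if $M=\operatorname{Id}$ and $\kappa=0$, then (1) is not $\omega$-stabilizable.

**Lemma 4.2.** Let $\omega'>\omega\ge0$. Suppose that (3) holds on $\mathbb C_{\omega'}$ and that no limit mode with $\sigma\ge-\omega$ is hidden from $B$. Then (1) is $\omega$-stabilizable.

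**Proposition 4.1.** Fix $\Lambda$ and $\Sigma$. For almost every $(Q,R)$, all eigenspaces of $\mathcal A^*$ are one-dimensional. For such $(Q,R)$, condition (3) holds on all of $\mathbb C$:

- with $d=1$ and $h=0$, for almost every $B$;
- with any given $B$ and $d\ge1$, for a dense set of $h$.

These statements are proved in Appendices A, B and C. By Proposition 4.1, the lower bounds of Section III cannot be detected by the test (3).

**Remark 4.1.** Assumption 2.1 cannot simply be omitted. If all $\tau_j$ are commensurate, the phases $\xi\tau$ modulo $2\pi$, $\xi\in\mathbb R$, form a closed set. The limit modes arising in Appendix B then come from true eigenvectors of the principal part. Applying Proposition 4.1 to both $\Sigma$ and $0$ gives $d^*\le1$.

## V. Construction of the Plants

### A. Persistence of an Eigenspace

Fix a coupling $K_0$ and a diagonal unitary matrix $Z$. Set

$$
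D=Z-K_0^\top,\qquad V=\ker D.
$$

Call $v\in V\setminus\{0\}$ *regular* if

$$
\operatorname{ran}D+\{\operatorname{diag}(\sigma\tau_j+i\theta_j)Zv:\ \sigma\in\mathbb R,\ \theta\in\mathbb R^N\}=\mathbb C^N.\tag{7}
$$

**Lemma 5.1.** Let $\mathbb C^N=V\oplus W$, let $\mathcal S=-\mathcal S$ be a compact set of regular vectors, and let $\varepsilon>0$. For every $K$ in a neighborhood of $K_0$, there is a continuous odd map $\eta:\mathcal S\to\mathbb C^N$ such that, for each $v\in\mathcal S$,

- $\eta(v)-v\in W$;
- $(\sigma(v),\eta(v))$ is a limit mode of $K$ for some $|\sigma(v)|<\varepsilon$.

*Proof.* For $y=(\sigma,\theta,\xi)\in\mathbb R\times\mathbb R^N\times W$, put

$$
F_K(v,y)=\big(\operatorname{diag}(e^{\sigma\tau_j+i\theta_j})Z-K^\top\big)(v+\xi).
$$

We have $F_{K_0}(v,0)=0$. By (7), the real-linear map $L_v=\partial_yF_{K_0}(v,0)$ is onto. Its right inverse $L_v^\dagger=L_v^*(L_vL_v^*)^{-1}$, with adjoints taken for the real Euclidean structures, is continuous in $v$.

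Consider the map $a\mapsto a-F_K(v,L_v^\dagger a)$ on $\mathbb C^N$. At $K=K_0$ and $a=0$, its value and its derivative vanish. By compactness of $\mathcal S$, for every small $\delta>0$ and all $K$ close enough to $K_0$, it is a $\frac12$-contraction of the ball $|a|\le\delta$, uniformly in $v$. Its fixed point $a(v)$ is continuous in $v$, and $y(v)=L_v^\dagger a(v)$ solves $F_K(v,y)=0$. We choose $\delta$ so that $|\sigma(v)|<\varepsilon$.

Let $\iota(\sigma,\theta,\xi)=(\sigma,\theta,-\xi)$. The identity $F_K(-v,\iota y)=-F_K(v,y)$ gives $L_{-v}^\dagger=-\iota L_v^\dagger$. Uniqueness of the fixed point then gives $a(-v)=-a(v)$ and $y(-v)=\iota y(v)$. Hence $\eta(v)=v+\xi(v)$ is odd. It is nonzero because $v\notin W$. ∎

### B. A Polynomial Plant and Proof of Theorem 3.2

**Step 1: the plant.** Fix an integer $0\le r<\min\{n,m\}$. Define

$$
g_+(\zeta)=\prod_{l=1}^{n-1-r}(\zeta-il),\qquad g_-(\zeta)=\prod_{l=n-r}^{N-2-2r}(\zeta-il),\qquad g=g_+g_-.
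$$

The polynomials $g_+$ and $g_-$ are coprime, of degrees $n-1-r$ and $m-1-r$. Also, $g$ is coprime to the polynomial $\bar g$ with conjugate coefficients.

By interpolation, identify $\eta\in\mathbb C^N$ with the pair $(\alpha,\beta)\in\mathcal P_{n-1}\times\mathcal P_{m-1}$ given by the first formula below. Define $K_0$ by the second:

$$
\eta_j=\begin{cases}\alpha(j)/|g_+(j)|,&j\le n,\\ \beta(j)/|g_-(j)|,&j>n,\end{cases}
\qquad
(K_0^\top\eta)_j=\begin{cases}\beta(j)/|g_-(j)|,&j\le n,\\ \alpha(j)/|g_+(j)|,&j>n.\end{cases}
$$

The nodes and weights are real, so $K_0$ is real. Its diagonal blocks are zero, so it corresponds to a pair $(Q_0,R_0)$.

Let $Z_{jj}$ be the phase of $g_-(j)/g_+(j)$ for $j\le n$, and the phase of $g_+(j)/g_-(j)$ for $j>n$. Direct computation gives

$$
(D\eta)_j=c_j\,(\alpha g_--\beta g_+)(j),\qquad
c_j=\begin{cases}\ \ \,1/(|g_-(j)|\,g_+(j)),&j\le n,\\ -1/(|g_+(j)|\,g_-(j)),&j>n.\end{cases}\tag{8}
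$$

The polynomial $\alpha g_--\beta g_+$ has degree at most $N-2-r$. If it vanishes at all $N$ nodes, it is zero. Therefore

$$
V=\{v_f=(fg_+,fg_-):f\in\mathcal P_r\},\qquad\dim V=r+1.
$$

With $\chi_j=1$ for $j\le n$ and $\chi_j=-1$ for $j>n$, we also have $(Zv_f)_j=\chi_jc_j(fg)(j)$.

**Step 2: the nonregular vectors.** Let $\pi_j=\prod_{l\ne j}(j-l)$, where $l$ ranges over $1,\dots,N$. Lagrange's formula gives $\sum_jP(j)/\pi_j=0$ for all $P\in\mathcal P_{N-2}$. By (8), the functionals

$$
y\longmapsto\sum_j\frac{u(j)\,y_j}{c_j\pi_j},\qquad u\in\mathcal P_r,
$$

annihilate $\operatorname{ran}D$. They form a space of dimension $r+1$, so they are its whole annihilator.

If $v_f\neq0$ is not regular, the real part of one of these functionals, with $u\ne0$, vanishes on the left side of (7). The nonzero polynomial $H=ufg\in\mathcal P_{N-2}$ is then real at all $N$ nodes, because $\theta$ is arbitrary. Hence

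$$
H\ \text{has real coefficients},\qquad\sum_{j=1}^N\frac{\chi_jH(j)}{\pi_j}\,\tau_j=0.\tag{9}
$$

**Step 3: case (a).** Take $r=d_1+d_2$. Fix a set $J$ of $d_1$ channels, and let $\Pi_J(\zeta)=\prod_{j\in J}(\zeta-j)$. The space

$$
V_J=\{v\in V:v_j=0\text{ for }j\in J\}=\{v_f:\Pi_J\text{ divides }f\}
$$

has dimension $d_2+1$. We claim that all its nonzero vectors are regular.

Otherwise, the real polynomial $H$ in (9) is divisible by $g$, by $\bar g$ and by $\Pi_J$. These are pairwise coprime, and

$$
\deg(g\bar g\,\Pi_J)=2N-4-3d_1-4d_2\ge N-2.
$$

Thus $H$ must be a nonzero real multiple of $g\bar g\,\Pi_J$. This product has integer coefficients and does not vanish at the nodes outside $J$. The second condition in (9) is then a nontrivial rational relation between the $\tau_j$. This contradicts Assumption 2.1 and proves the claim.

Restriction to the coordinates in $J$ maps $V$ onto $\mathbb C^J$. We can therefore choose a complement $W$ of $V$ whose vectors vanish on $J$. Apply Lemma 5.1 to the unit sphere $\mathcal S\cong S^{2d_2+1}$ of $V_J$, with $\varepsilon=1$. For $K$ near $K_0$, every $\eta(v)$ vanishes on $J$.

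For any $b_1,\dots,b_{d_2}\in\mathbb R^N$, the map

$$
\mathcal S\to\mathbb C^{d_2},\qquad v\longmapsto\big(b_1^\top\eta(v),\dots,b_{d_2}^\top\eta(v)\big)
$$

is continuous and odd. By the Borsuk–Ulam theorem, it has a zero. The neighborhood of $K_0$ does not depend on the $b_l$, and there are finitely many sets $J$. So, on one neighborhood of $K_0$, every $B$ of class (a) has a hidden limit mode with $|\sigma|<1$.

**Step 4: case (b).** Take $r=m-1$. Then $g_-=1$ and $\deg g=n-m\ge m$. Write $\eta=(\eta^+,\eta^-)\in\mathbb C^n\times\mathbb C^m$. The map $v\mapsto v^-$ is an isomorphism from $V$ to $\mathbb C^m$. Choose

$$
W=\{\eta:\eta^-=0\},\qquad\mathcal S=\{v\in V:v^-\in\mathbb R^m,\ |v^-|=1\}.
$$

For $v_f\in\mathcal S$, the polynomial $f$ is real. If (9) held, $ug$ would be real, so $\bar g$ would divide $u$. This is impossible because $u\neq0$ and $\deg u\le m-1$.

Lemma 5.1 therefore applies. For $K$ near $K_0$, every real unit vector is the component $\eta^-$ of a limit mode with $|\sigma|<1$. Choosing this vector in $\ker B_1^\top$ gives a hidden mode.

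**Step 5: conclusion.** In either case, apply (6) with $c=1$ to an open neighborhood found above. The hidden modes now have $\sigma>0$, and Lemma 4.1 proves Theorem 3.2. ∎

### C. A Lossless Plant and Proof of Theorem 3.4

**Step 1: the plant.** Write $n=m=2k$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials, and put $\mathbf P(x)=(P_0(x),\dots,P_{k-1}(x))$. Following [12], [13], define two real $k\times k$ matrices.

- The rows of $O_1$ are the vectors $\mathbf P(x)/|\mathbf P(x)|$ at the roots of $P_k$.
- The rows of $O_2$ are these vectors at the roots of $P_{k-1}$, followed by $(0,\dots,0,1)$.

The $2k-1$ roots are real and distinct. Both matrices are orthogonal by the Christoffel–Darboux formula. Set

$$
Y=\frac1{\sqrt2}\begin{pmatrix}O_1\\iO_2\end{pmatrix},\qquad\Gamma=\operatorname{diag}(1,e^{i},\dots,e^{(k-1)i}).
$$

Since $Y^*Y=\operatorname{Id}$ and $Y^\top Y=0$, the matrix $[Y,\bar Y]$ is unitary. Hence

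$$
Q_0^\top=2\operatorname{Re}(Y\Gamma Y^*),\qquad R_0^\top=2\operatorname{Re}(iY\Gamma^{-1}Y^*)
$$

are real orthogonal matrices, with $Q_0^\top Y=Y\Gamma$ and $R_0^\top Y=iY\Gamma^{-1}$. The product $R_0^\top Q_0^\top$ equals $i$ on the range of $Y$ and $-i$ on the range of $\bar Y$. For $Z=\operatorname{diag}(i\operatorname{Id}_n,\operatorname{Id}_m)$, we obtain

$$
V=\{(Yf,Y\Gamma f):f\in\mathbb C^k\}.
$$

**Step 2: every nonzero vector of $V$ is regular.** The matrix $Z^{-1}K_0^\top$ is unitary, so $\operatorname{ran}(Z^{-1}D)=V^\perp$. Suppose $v=(Yf,Y\Gamma f)\ne0$ is not regular. Then some $v'=(Yu,Y\Gamma u)\neq0$ satisfies

$$
\overline{v'_j}\,v_j\in\mathbb R\ \text{ for all }j,\qquad\sum_j\tau_j\overline{v'_j}\,v_j=0.\tag{10}
$$

For real $x$, the polynomial $\operatorname{Im}\big(\overline{\mathbf P(x)u}\ \mathbf P(x)f\big)$ has degree at most $2k-2$. By the first condition in (10), it vanishes at $2k-1$ points, so it is zero. The same holds with $\Gamma u,\Gamma f$ in place of $u,f$.

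Let $u_a$ and $f_b$ be the last nonzero entries of $u$ and $f$. The leading coefficients show that both $\bar u_af_b$ and $e^{i(b-a)}\bar u_af_b$ are real. Since $\pi$ is irrational, $a=b$, and $t=u_a/f_a$ is real and nonzero.

The pair $(u-tf,f)$ satisfies the same reality conditions. If $u-tf$ were nonzero, its last nonzero entry would again have index $b$, which is false. Thus $v'=tv$. The sum in (10) is then $t\sum_j\tau_j|v_j|^2\ne0$, a contradiction.

**Step 3: conclusion.** Apply Lemma 5.1 to the unit sphere $S^{2k-1}$ of $V$, and then apply the Borsuk–Ulam theorem. For $K$ near $K_0$, every $B$ of rank less than $k$ has a hidden limit mode with $|\sigma|<\varepsilon$. Shift by (6) with $c=-\omega_0$. This gives an open set $\mathcal O$ on which the hidden modes have $\sigma>-\omega_0-\varepsilon$. Lemma 4.1 proves item 3.

Let $\gamma=\varepsilon-\omega_0$. At the shifted plant, $e^{-\gamma T}K^\top=e^{-\varepsilon T}K_0^\top$. After shrinking $\mathcal O$, we may thus assume

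$$
\|Ke^{-\gamma T}\|=\|e^{-\gamma T}K^\top\|<1\quad\text{on }\mathcal O.\tag{11}
$$

Put $x_j=x$ for $j\le n$ and $x_j=1-x$ for $j>n$. Along smooth solutions of the principal part, the energy $E=\sum_j\tau_j\int_0^1e^{2\gamma\tau_jx_j}w_j^2\,dx$ satisfies

$$
\dot E=2\gamma E+|Ky|^2-|e^{\gamma T}y|^2\le2\gamma E,\qquad y=(w^+(t,1),w^-(t,0)).
$$

Item 1 follows by density. Finally, (11) excludes all limit modes with $\sigma\ge\gamma$. Item 2 follows from Proposition 4.1 and Lemma 4.2. ∎

## VI. Stabilization with a Third of the Channels

### A. Proof of Theorem 3.3

We show that, for almost every $(Q,R)$, no limit mode vanishes on $J$. Lemma 4.2 then gives the first assertion. The second also follows, since for $\Sigma=0$ an eigenvector $z$ with eigenvalue $s$ gives the limit mode $(\operatorname{Re}s,z^{\rm in})$.

Equation (5) is equivalent to

$$
|(R^\top\eta^-)_j|=e^{\sigma\tau_j}|\eta_j^+|\quad(j\le n),\qquad
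|(Q^\top\eta^+)_j|=e^{\sigma\tau_{n+j}}|\eta_j^-|\quad(j\le m).\tag{12}
$$

If one of $\eta^\pm$ is zero, so is the other. This settles the case where $J$ contains all channels of one direction. Assume now that (4) holds.

**Step 1: parameters.** Let $\rho_\pm\in\{1,2\}$ be the dimension of the real span of $\operatorname{Re}\eta^\pm$ and $\operatorname{Im}\eta^\pm$. Fix $\rho_\pm$ and the supports of $\eta^\pm$. There are finitely many choices. The sizes $n',m'\ge1$ of the supports satisfy $n'+m'\le N-d$.

Conditions (12) are invariant under a common positive scaling of $\eta^\pm$ and under independent changes of their phases. Normalize the first nonzero entry of $\eta^+$ to be $1$, and that of $\eta^-$ to be positive. A vector with $\rho_\pm=1$ is then real. The normalized pairs $(\sigma,\eta)$ form a manifold, possibly empty, of dimension

$$
p=2+\rho_+(n'-1)+\rho_-(m'-1).
$$

**Step 2: equations.** Each condition in (12) involves its own column of $R$ or $Q$. A nonzero right side gives one smooth equation, whose gradient in that column is nonzero by homogeneity. A zero right side gives $\rho_-$ independent linear equations for a column of $R$, or $\rho_+$ for a column of $Q$. The number of independent equations is therefore

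$$
q=n'+\rho_-(n-n')+m'+\rho_+(m-m').
$$

**Step 3: counting.** The solutions $(\sigma,\eta,Q,R)$ form a manifold of dimension $2nm-(q-p)$. The four cases are:

| $(\rho_+,\rho_-)$ | $q-p$ | lower bound |
|---|---|---|
| $(2,2)$ | $2N+2-3(n'+m')$ | $3d+2-N$ |
| $(1,2)$ | $2n+m+1-2(n'+m')$ | $2d+1-m$ |
| $(2,1)$ | $n+2m+1-2(n'+m')$ | $2d+1-n$ |
| $(1,1)$ | $N-(n'+m')$ | $d$ |

By (4), every lower bound is positive. Each manifold thus projects to a null set in the $2nm$-dimensional space of pairs $(Q,R)$. ∎

### B. Proof of the Main Result

A nonempty open set has positive measure. The two lower bounds in Theorem 3.1 therefore follow from Theorem 3.2(a), with $d_1=0$ and with $d_2=0$ respectively.

For the upper bound, let $d=\min\{n,m,\lceil(N-1)/3\rceil\}$. If $d=\min\{n,m\}$, actuate all channels of one direction. Otherwise $n,m\ge d+1$ and $n+m\le3d+1$, so $n,m\le2d$ and (4) holds. For almost every $(Q,R)$, Proposition 4.1 provides $h$ such that (3) holds on $\mathbb C$. Theorem 3.3 then gives $\omega$-stabilizability for every $\omega\ge0$. When $\Sigma=0$, one can take $h=0$.

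Finally, $\max\{n,m\}\ge3\min\{n,m\}-2$ implies $\lceil(N-1)/4\rceil\ge\min\{n,m\}$. ∎

## VII. Application to Rank Reduction and Networks

### A. Limits of Stable Rank Reduction

Each step of the reduction in [1, Theorem 5.1] replaces one input by a constant combination of the others, plus a distributed feedback of a boundary signal $X$. When $d'$ free inputs $U'$ remain and the initial history is zero, the control has the form

$$
U=MU'+\kappa*X,\qquad M\in\mathbb R^{d\times d'},\tag{13}
$$

with $\kappa$ integrable and compactly supported. Under the hypotheses of [1], the reduction reaches $d'=1$.

**Corollary 7.1.** Suppose Assumption 2.1 holds and $d'<\min\{n,m,\lceil(N-1)/4\rceil\}$. There is a nonempty open set of pairs $(Q,R)$ with the following property. For all $\Sigma,h,B,M,\kappa$, some initial state admits no control (13) for which $U'$, $X$ and $w$ are square integrable in time. This includes fully actuated systems.

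*Proof.* Section V-B, with $d_1=0$ and $d_2=d'$, gives a limit mode with $\sigma>0$ hidden from $BM$. Apply Lemma 4.1 with $U''=X$. ∎

### B. Parallel Links

Consider $m$ links, each a $1+1$ system, whose left ports meet at one junction and whose right ports meet at another. This is a port-network in the sense of [1], with $n=m$ and arbitrary $Q,R$.

Under Assumption 2.1, an open set of junction laws requires at least $\lceil m/2\rceil$ inputs. Handling almost every junction law with dedicated inputs takes exactly $\lceil(2m-1)/3\rceil$. For five links, $d^*=3$. For fifty links, $25\le d^*\le d^*_{\rm ded}=33$.

## Conclusion

For rationally independent transit times, single-input stabilization does not extend in general beyond the decay rate of the principal part. Past that rate, open sets of plants require a number of inputs proportional to $\min\{n,m\}$. We have found the exact number needed for almost every plant when the inputs are dedicated, and for arbitrary inputs when one direction has about three times as many channels as the other, or more.

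For arbitrary inputs and $n=m$, we have not determined the sharp constant between $1/4$ and $1/3$. The factor $4$ is also that of phase retrieval, where it is forced by topology up to logarithmic terms [13]. This suggests that a better lower bound would need a different mechanism. The case $n=2m-1$ of control from the right end is also left open.

## Appendix A. Proof of Lemma 4.1

Let $(\sigma,\eta)$ be the hidden mode, with phases $\theta$. By Kronecker's theorem, there are $\xi_k\to+\infty$ with $e^{i\xi_k\tau_j}\to e^{i\theta_j}$ for all $j$. Set $s_k=\sigma+i\xi_k$, and let $x_j$ be as in Section V-C.

**Step 1: quasimodes.** We suppress the index $k$ in three auxiliary functions. Define

$$
z^0_j(x)=\tau_j\eta_je^{s_k\tau_jx_j}.
$$

Then $(s_k-\Lambda\partial_x)z^0=0$, and $\|z^0\|$ is positive and independent of $k$. Its traces are $(z^0)^{\rm in}=\eta$ and $(z^0)^{\rm out}=e^{s_kT}\eta\to K^\top\eta$.

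Since $\Sigma$ has zero diagonal, a solution of $(s_k-\Lambda\partial_x)z^1=\Sigma^\top z^0$ is

$$
z^1_l(x)=-\frac1{\Lambda_l}\sum_{j\ne l}\int_0^xe^{s_k(x-y)/\Lambda_l}\,\Sigma_{jl}(y)\,z_j^0(y)\,dy.
$$

Each integrand oscillates in $y$ with frequency $\xi_k(1/\Lambda_j-1/\Lambda_l)$, and the speeds are distinct. The Riemann–Lebesgue lemma, which is uniform in the endpoint of integration, gives $z^1\to0$ uniformly.

The boundary defect $\delta=K^\top(z^0+z^1)^{\rm in}-(z^0+z^1)^{\rm out}$ therefore tends to zero. Set

$$
z^2_j(x)=\tau_j\delta_jx_je^{s_k\tau_j(x_j-1)}.
$$

This function has traces $(z^2)^{\rm in}=0$ and $(z^2)^{\rm out}=\delta$. Both $z^2$ and $(s_k-\Lambda\partial_x)z^2$ tend to zero uniformly. Hence $z_k=z^0+z^1+z^2$ belongs to $D(\mathcal A^*)$, and

$$
\|(s_k-\mathcal A^*)z_k\|\to0,\qquad\mathcal B^*z_k\to B^\top\eta,\qquad\lim\|z_k\|>0.
$$

In the second limit, the term containing $h$ vanishes by the Riemann–Lebesgue lemma. Since $M^\top B^\top\eta=0$ and $\widehat\kappa(s_k)\to0$, we obtain

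$$
\varepsilon_k:=\|(s_k-\mathcal A^*)z_k\|+|M^\top\mathcal B^*z_k|+|\widehat\kappa(s_k)^\top\mathcal B^*z_k|+\tfrac1k\longrightarrow0.
$$

**Step 2: contradiction.** Suppose that every $w_0$ admits a control of the stated form with $w\in L^2_\omega$. The Laplace transform of (2) gives

$$
\langle w_0,z_k\rangle=\langle\widehat w(s_k),(s_k-\mathcal A^*)z_k\rangle-\widehat U(s_k)^\top\mathcal B^*z_k.
$$

Because $\sigma>-\omega$, the transforms of $w$, $U'$ and $U''$ are bounded on the line $\operatorname{Re}s=\sigma$. Thus $\sup_k|\langle w_0,z_k\rangle|/\varepsilon_k<\infty$ for every $w_0$. By the uniform boundedness principle, $\|z_k\|/\varepsilon_k$ is bounded, which is false. ∎

## Appendix B. Proof of Lemma 4.2

We use the reduction to an integral difference equation from [1, Lemma 3.1, Appendix B and Proposition 4.1], which builds on [4], [17]. It does not require a stable principal part. After a boundedly invertible change of state, a boundary trace $X\in L^2_{\rm loc}([0,\infty),\mathbb R^m)$ has the following properties.

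**(F1)** The trace $X$ is the unique solution of a causal convolution equation $q*X=p*U+\varphi$. The forcing $\varphi\in L^2$ is compactly supported and depends only on $w_0$. Moreover,

$$
\widehat q=\operatorname{Id}-RE_+QE_--\widehat\Phi_1,\qquad\widehat p=B_1+RE_+B_0+\widehat\Phi_2,
$$

where $\operatorname{diag}(E_+(s),E_-(s))=e^{-sT}$, and $\Phi_1,\Phi_2$ are real, compactly supported $L^2$ kernels.

**(F2)** For some $C,\tau_*>0$ and all $t\ge\tau_*$, we have $\|w(t)\|^2\le C\int_{t-\tau_*}^t(|X|^2+|U|^2)$.

**(F3)** If (3) holds on $\mathbb C_{\omega'}$, then $F=[\widehat q,-\widehat p]$ has rank $m$ on $\mathbb C_{\omega'}$.

The characteristic formulas behind (F1) and (F2) are written in [1] for zero initial data. A nonzero initial state adds a term that leaves the domain by time $\tau_*$, and this term produces $\varphi$.

We claim that the smallest singular value of $F$ is bounded away from zero on $\operatorname{Re}s\ge-\omega$. Otherwise, there are points $s_k$ in this half-plane and unit vectors $\eta_k^-$ with $F(s_k)^\top\eta_k^-\to0$. The real parts of $s_k$ are bounded, because $\widehat q\to\operatorname{Id}$ uniformly as $\operatorname{Re}s\to+\infty$. By (F3), $|\operatorname{Im}s_k|\to\infty$, so $\widehat\Phi_1(s_k)$ and $\widehat\Phi_2(s_k)$ tend to zero.

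Along a subsequence, $\operatorname{Re}s_k\to\sigma\ge-\omega$, $\eta_k^-\to\eta^-\neq0$ and $E_\pm(s_k)\to E_\pm^\infty$. With $\eta^+=E_+^\infty R^\top\eta^-$, the limit equations are

$$
\eta^-=E_-^\infty Q^\top\eta^+,\qquad B_0^\top\eta^++B_1^\top\eta^-=0.
$$

So $(\sigma,\eta)$ is a hidden limit mode, contrary to the hypothesis. This proves the claim.

The matrix corona theorem [16] states that a bounded analytic matrix function on a disc or half-plane with $FF^*\ge\delta\operatorname{Id}$, $\delta>0$, has a bounded analytic right inverse. Let $G$ be such an inverse on $\mathbb C_\omega$. Replacing it by $\frac12(G(s)+\overline{G(\bar s)})$, we may assume $G(\bar s)=\overline{G(s)}$.

By the Paley–Wiener theorem, $G\widehat\varphi$ is the Laplace transform of a real pair $(X,U)\in L^2_\omega$. This pair solves the equation in (F1), so $X$ is the trace produced by the control $U$. Finally, (F2) gives $w\in L^2_\omega$. ∎

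## Appendix C. Proof of Proposition 4.1

For a solution of $\Lambda z'+\Sigma^\top z=sz$, put $a=T^{-1}z(0)$ and $b=T^{-1}z(1)$. Then $b=\Psi(s)a$, where $\Psi$ is entire with invertible values. The solution is an eigenvector of $\mathcal A^*$ exactly when $a\ne0$ and

$$
a^-=Q^\top a^+,\qquad b^+=R^\top b^-.\tag{14}
$$

Call a complex vector *planar* if its real and imaginary parts are linearly independent. Equivalently, $|v^\top v|<|v|^2$. Let $\mathcal I$ be the set of

$$
(s,[a],Q,R)\in\mathbb C\times\mathbb{CP}^{N-1}\times\mathbb R^{2nm}
$$

that satisfy (14) with $a^+$ and $b^-$ planar. For fixed $(s,[a])$, condition (14) consists of $2N$ independent real affine equations in $(Q,R)$. So $\mathcal I$ is a manifold, possibly empty, of dimension $2+2(N-1)+2nm-2N=2nm$. By Sard's theorem, its fiber over almost every $(Q,R)$ is discrete.

Suppose that, for some $s$, the solutions $a$ of (14) contain a two-dimensional space $E$. The maps $a\mapsto a^+$ and $a\mapsto b^-$ are injective on $E$. In any two-dimensional complex space of vectors, the planar vectors form a dense open set. Indeed, their complement is real algebraic, and the space contains a nonzero $v$ with $v^\top v=0$. The fiber of $\mathcal I$ then contains a nonempty open subset of $\{s\}\times\mathbb P(E)$, so it is not discrete. This proves the first assertion.

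The eigenvalues of $\mathcal A^*$ are the zeros of an entire determinant. This determinant is not identically zero, since $\mathcal A^*$ generates a semigroup. Up to scalars, there are thus at most countably many eigenvectors $z$, and each has $z^{\rm in}=(a^+,b^-)\ne0$.

For $d=1$ and $h=0$, the condition $\mathcal B^*z=0$ confines $B$ to a proper subspace of $\mathbb R^N$. A countable union of such subspaces is null. For fixed $B$, the same condition confines $h$ to a proper closed affine subspace, possibly empty, of the continuous functions. Baire's theorem gives the last assertion. ∎
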